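# Near-Linear Coresets for Gromov–Wasserstein Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every finite metric measure space has a small reweighted subset that preserves its Gromov–Wasserstein distance to every $k$-point space within a factor $1\pm\varepsilon$. For each fixed order $z\ge1$, the subset has $\tilde O(k\varepsilon^{-z-\max\{z,2\}})$ points, independently of the size, dimension and aspect ratio of the input. For small $\varepsilon$ and $k\ge\varepsilon^{-2\max\{z,2\}}$, we prove that this size is optimal among reweighted subsets, up to logarithmic factors. The construction takes randomized polynomial time and extends to group fairness constraints on fractional assignments. For fixed $k$, it gives a polynomial-time approximation scheme for the distance to a $k$-point space.

The objective is a nonconvex quadratic function of the assignment, so transport duality does not apply to it directly. We move an assignment from the input to a sample in small steps, each of which is a capacitated clustering problem on the rows of the distance matrix. The triangle inequality lets one sample serve for all the steps.

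## 1 Introduction

Clustering with prescribed cluster sizes can be viewed as approximating a distribution by one with $k$ atoms. In, Li and Wu [17] used this view to construct coresets for fair $k$-MEDIANS of size near-linear in $k$. Their coresets preserve the earth mover's distance to every $k$-sparse distribution in the ambient space.

We consider the corresponding question when the $k$ atoms form a space of their own. A clustering is then judged by how well the distance between two points is predicted by their two labels. The least possible error is the *Gromov–Wasserstein* (GW) distance [19]. It is used to compare, partition and coarsen shapes and networks [20, 22, 25], and finding the closest $k$-point space is known as GW quantization [4].

Even when the $k$-point space is given, evaluating this distance is a quadratic assignment problem. It is therefore natural to shrink the input first. Two approaches are available. Quantizing the input [10] incurs an additive error equal to the quantization error, which gives a relative guarantee only if the summary is much closer to the input than the query is. Sampling theorems for dense quadratic programs [1] give an additive error proportional to the largest entry. To our knowledge, no relative-error coreset of size independent of the input was known for general metric spaces, even for constant $k$.

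**Our Contributions** We construct such coresets, with size near-linear in $k$, and determine their optimal size up to logarithmic factors when $k$ is a sufficiently large polynomial in $1/\varepsilon$. For the two standard orders, the answers are $k/\varepsilon^3$ for $z=1$ and $k/\varepsilon^4$ for $z=2$.

These are also the optimal sizes for Euclidean $k$-MEDIANS and $k$-MEANS in the same regime [11, 16]. Our bounds, however, hold for a quadratic objective and in every metric space. In contrast, coresets for $k$-MEDIANS in general $n$-point metrics need a factor $\log n$ [11].

### 1.1 Preliminaries

Fix $z\ge1$ and put $\bar z=\max\{z,2\}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $z$, unless stated otherwise. The notation $\tilde O(f)$ hides powers of $\log f$. Running times count arithmetic operations, including powers and roots, at unit cost.

The input is a metric space $(X,d)$ with $n$ points and a distribution $p$ of full support. It comes with a partition into groups $X_1,\dots,X_\Gamma$, and $g(x)$ denotes the group of $x$. Without fairness constraints, $\Gamma=1$.

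**Definition 1.1 (Queries and their cost).** A *query* $Y=(B,q)$ consists of a symmetric matrix $B\in\mathbb R_{\ge0}^{k\times k}$ with zero diagonal, and masses $q\in\mathbb R_{\ge0}^{\Gamma\times k}$ with $\sum_iq_{gi}=p(X_g)$.

For a distribution $\alpha$ on $X$ with the same group masses as $p$, let $\Pi(\alpha,q)$ be the set of *couplings* $\pi:X\times[k]\to\mathbb R_{\ge0}$ satisfying $\sum_i\pi(x,i)=\alpha(x)$ and $\sum_{x\in X_g}\pi(x,i)=q_{gi}$. Define
$$Q(\pi,\tau)=\sum_{x,i,y,j}\pi(x,i)\,\tau(y,j)\,|d(x,y)-B_{ij}|^z,\qquad Q(\pi)=Q(\pi,\pi),$$
$$\mathrm{GW}(\alpha,Y)=\min_{\pi\in\Pi(\alpha,q)}Q(\pi),\qquad \mathrm{OPT}=\inf_Y\mathrm{GW}(p,Y).$$

When $\Gamma=1$ and $B$ is a metric, $\mathrm{GW}(\alpha,Y)$ is the $z$-th power of the GW distance of order $z$, up to a conventional constant.

**Definition 1.2 (GW coreset).** An *$\varepsilon$-coreset* is a distribution $\hat p$ on $X$, with the same group masses as $p$, such that
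$$\mathrm{GW}(\hat p,Y)\in(1\pm\varepsilon)\,\mathrm{GW}(p,Y)\quad\text{for every query }Y.$$
Its size is $|\mathrm{supp}(\hat p)|$.

A constraint on the mass that each cluster receives from each group only restricts the allowed $q$. A coreset therefore preserves the optimal fractional cost under all such constraints at once. For overlapping groups, take $X_1,\dots,X_\Gamma$ to be the classes of points with identical memberships.

### 1.2 Our Results

Throughout, let
$$S=k\varepsilon^{-z-\bar z}+\Gamma k\varepsilon^{-z-1}.$$
The first term dominates when $\Gamma=1$.

**Theorem 1.** *Given any $(X,d,p)$ with $\Gamma$ groups, any $k\ge1$ and any $\varepsilon\in(0,1/2)$, a polynomial-time algorithm returns, with probability at least $0.9$, an $\varepsilon$-coreset of size $\tilde O(S)$.*

**Theorem 2.** *Let $\Gamma=1$, let $\varepsilon$ be below a constant depending on $z$, and let $k\ge\varepsilon^{-2\bar z}$. There is an input $(X,d,p)$ for which every $\varepsilon$-coreset has size $\Omega(k\varepsilon^{-z-\bar z})$. This holds even if the guarantee is required only when $B$ is a metric.*

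Couplings found on the coreset can be transferred back to the input, which gives approximation schemes.

**Corollary 3.** *The following can be computed with probability at least $0.9$. Factors polynomial in the input length are omitted from the running times.*

*(a) Given a query $Y$, a coupling of cost at most $(1+\varepsilon)\mathrm{GW}(p,Y)$, in time $2^{\tilde O(S/\varepsilon)}$.*

*(b) For $\Gamma=1$ and $z\in\{1,2\}$, a $(1+\varepsilon)$-approximately closest metric measure space with at most $k$ points, together with a partition of $X$ achieving this cost, in time $2^{\tilde O(k\varepsilon^{-z-2})}$.*

For unweighted data, the construction need not read all the distances. Let $\Phi$ be the aspect ratio of $X$.

**Proposition 4.** *If $p$ is uniform, a coreset as in Theorem 1 can be constructed by reading $(nk+S^2)\cdot\mathrm{polylog}(n\Phi/\varepsilon)$ distances.*

## 2 Technical Overview

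**From quadratic to linear.** For a fixed coupling $\tau$, minimizing $Q(\cdot,\tau)$ is a capacitated assignment problem. Its points are the rows $d(x,\cdot)$ in the space $L_z(\nu)$, where $\nu$ is the marginal of $\tau$ on $X$.

To turn a coupling of $p$ into a coupling of a sample $\hat p$, we repeatedly remove a small fraction of the original coupling. We replace it by a best response, on $\hat p$, to the current mixture. The first-order change in cost is small if $\hat p$ is a coreset for the linear problem. The same procedure works in the opposite direction. This reduces Theorem 1 to a self-referential requirement: $\hat p$ must be a coreset for the rows in $L_z(\nu)$, where $\nu$ is a mixture of $p$ and $\hat p$ itself.

**Removing the self-reference.** We first show that a sample of size near-linear in $k$ preserves all distances between rows, up to an affordable error. The difference of two rows is a Lipschitz function, so a large entry forces large entries throughout a ball. The zero diagonal of the query guarantees that most points have small balls of substantial mass.

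We then build one net that describes all centers over *every* measure $\nu$ that preserves row distances. A center is described by its nearest row, a few sampled columns and one real number. The net does not depend on $\hat p$, so duality and chaining apply. The resulting size involves $\log n$, which we remove by iteration.

**Lower bound.** We represent coordinates by heavy landmark points and vectors by light points. The GW cost then equals a capacitated clustering cost in $\ell_z$, up to lower-order terms. In our instance, a query can magnify a small part of the data and detect which of its points were omitted.

## 3 Related Work

**Assignment-Preserving Coresets** For the linear objective, the dependence on $k$ was reduced from cubic [6] to quadratic [15] to near-linear [17]. Prabhu, Schwiegelshohn, Shyam and Waingarten [24] analyze capacitated coresets through concentration of the dual. The paper [26] gives Euclidean capacitated coresets of size $\tilde O(k\varepsilon^{-3})$ for $k$-MEDIANS and $\tilde O(k\varepsilon^{-4})$ for $k$-MEANS. These results concern a geometry fixed before sampling.

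Our linear step also works with the dual. It uses sensitivity sampling in the form of [3], chaining as in [11], and Maurey's sampling argument [23]. The iteration that removes $\log n$ is from [7]. The vector instance in Section 6 adapts the Euclidean lower bound of Huang, Li and Wu [16].

**Summaries of Metric Measure Spaces** Mémoli, Sidiropoulos and Singhal [20] relate approximation by $k$-point spaces to clustering. Beier and Eckstein [4] study the structure, rates and algorithms of GW quantization. Both seek a single space close to the input, whereas a coreset may be far from the input but must answer all queries. Dallal and Krauthgamer [12] study coresets for min-sum clustering, a different pairwise objective.

**Sampling Quadratic Programs** Replacing a solution piece by piece with greedy responses appears in algorithms for dense MAX-CUT [14, 18], and our interpolation is related to those arguments. Fernandez de la Vega, Kannan, Karpinski and Vempala [13] showed that metrics become dense after reweighting. Lemma 6(ii) is a statement of this kind at the scale of $\mathrm{OPT}$, which can be far below the scale of the distances. The radii in its proof resemble those of Mettu and Plaxton [21], and we estimate them as in [2].

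## 4 Proof of Theorem 1

We may assume that $\varepsilon$ is below a small constant and that $n\ge24k$. For a measure $\nu$ on $X$, define the *row cost*
$$\rho_\nu(x,x')=\sum_y\nu(y)\,|d(x,y)-d(x',y)|^z,\qquad \rho=\rho_p.$$

**Definition 4.1 (Center).** A *center over a distribution $\nu$* is a function $c(x)=\mathbb E|d(x,y)-b|^z$, where $(y,b)$ is a finitely supported random element of $X\times\mathbb R$ with $y\sim\nu$.

If $\tau$ is a coupling with marginal $\nu$ on $X$, then each label $i$ defines a center over $\nu$, and
$$c_i(x)=\sum_{y,j}\tau(y,j)|d(x,y)-B_{ij}|^z,\qquad Q(\pi,\tau)=\sum_{x,i}\pi(x,i)c_i(x).\tag{1}$$
The triangle inequality in $L_z$ gives the following.

**Fact 5.** *For a center $c$ over $\nu$, points $x,x'$ and $\gamma\in(0,1]$,*
$$\rho_\nu(x,x')\le2^{z-1}\big(c(x)+c(x')\big),\qquad c(x')\le(1+\gamma)c(x)+O(\gamma^{1-z})\rho_\nu(x,x').$$

We first choose the sampling density.

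**Lemma 6.** *In polynomial time one can compute a number $\Delta>0$, a positive function $s$ with $\sum_xp(x)s(x)=1$, and a partition of $X$ into at most $\Gamma k$ cells, each contained in a group, such that:*

*(i) $\Delta\lesssim\mathrm{OPT}$;*

*(ii) $|d(x,y)-d(x',y)|^z\lesssim k\,s(y)\big(\rho(x,x')+\Delta s(x)\big)$ for all $x,x',y$;*

*(iii) $s(x)\gtrsim1/(\Gamma k\,p(C))$ for each cell $C$ and each $x\in C$;*

*(iv) each cell $C$ has a core $C^\circ\subseteq C$ with $p(C^\circ)\ge p(C)/2$ and $\rho(x,x')\lesssim\Delta s(x)$ for all $x\in C$, $x'\in C^\circ$.*

*Proof.* For a parameter $\Lambda>0$, put $r(w)=(\Lambda/(kw^2))^{1/z}$. Let $w_x$ be the largest $w\in(0,1]$ such that the closed ball of radius $r(w)$ around $x$ has mass at least $w$. Define $I(\Lambda)=\sum_xp(x)/(kw_x)$. We claim that
$$I(\Lambda)\le4+2\,\mathrm{OPT}/\Lambda.\tag{2}$$

Take any query and any $\pi\in\Pi(p,q)$. Let $q_i$ be the total mass of label $i$, discarding labels of mass zero, and put $D_i(x)=\sum_y\pi(y,i)d(x,y)^z$. Since $B_{ii}=0$, we have $\sum_{x,i}\pi(x,i)D_i(x)\le Q(\pi)$.

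Suppose $w_x<q_i/4$, and put $w=2w_x$. The ball of radius $r(w)$ around $x$ has mass less than $w$. Label $i$ therefore has mass at least $w$ outside this ball, so $D_i(x)\ge w\,r(w)^z=\Lambda/(2kw_x)$. Hence, in all cases,
$$\frac1{kw_x}\le\frac4{kq_i}+\frac{2D_i(x)}\Lambda.$$
Averaging over $\pi$ proves (2).

We have $I(\Lambda)=1/k$ for large $\Lambda$ and $I(\Lambda)=n/k$ for small $\Lambda$. Also $I(\Lambda)\le\sqrt2\,I(2\Lambda)$, because $(\Lambda,w/\sqrt2)$ and $(2\Lambda,w)$ give the same radius. Start with $\Lambda\ge k\cdot\mathrm{diam}(X)^z$ and halve it until $I(\Lambda)\ge6$. Then $I(\Lambda)\le9$, and (2) gives $\Lambda\le\mathrm{OPT}$.

Now fix $x,x'$ and put $F(y)=|d(x,y)-d(x',y)|$. This function is $2$-Lipschitz and attains its maximum at $x$. The ball of radius $r(w_y)$ around $y$ contains a point where $F^z\le\rho(x,x')/w_y$. Thus
$$F(y)^z\lesssim\frac{\rho(x,x')}{w_y}+\frac{\Lambda}{kw_y^2}.$$
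Apply this bound at $y$ if $w_y\ge w_x$. Otherwise apply it at $x$ and use $F(y)\le F(x)$. Either way,
$$F(y)^z\lesssim\frac1{w_y}\Big(\rho(x,x')+\frac\Lambda{kw_x}\Big).\tag{3}$$

Next we cluster the rows. In a finite metric, the problem of choosing $k$ points to minimize the weighted sum of $z$-th powers of distances to them has a polynomial-time constant-factor approximation [9]. Apply it to the metric $\rho^{1/z}$. Let $a_x$ be the chosen point nearest to $x$, and put $e_x=\rho(x,a_x)$.

We have $\sum_xp(x)e_x\lesssim\mathrm{OPT}$. Indeed, take $\tau=\pi$ in (1), and let $y_i\in X$ minimize $c_i$. Fact 5 gives $\rho(x,y_i)\le2^zc_i(x)$, so $y_1,\dots,y_k$ is a solution of cost at most $2^zQ(\pi)$.

The cells are the nonempty intersections of these clusters with the groups. Let $\bar e_C$ be the $p$-average of $e$ on $C$, and set
$$\Delta=\Lambda+\sum_xp(x)e_x,\qquad s(x)=\frac1Z\Big(\frac1{kw_x}+\frac{e_x+\bar e_C}\Delta+\frac1{\Gamma k\,p(C)}\Big)\quad(x\in C).$$
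The normalizing constant satisfies $Z\le12$. Items (i) and (iii) are now immediate, and (ii) follows from (3). For (iv), take $C^\circ=\{x\in C:e_x\le2\bar e_C\}$, and use Markov's inequality and $\rho(x,x')\lesssim e_x+e_{x'}$. ∎

Write $L=\log(n/\varepsilon)$, and let $P$ be the distribution $P(x)=s(x)p(x)$.

> **Algorithm 1** (one round)
>
> 1. Compute $\Delta$, $s$ and the cells by Lemma 6.
> 2. Draw $m=\Theta(SL^2)$ independent points from $P$, with a sufficiently large constant. Let $\hat P$ be their empirical distribution, and put $\mu(x)=\hat P(x)/s(x)$.
> 3. Return $\hat p$, where $\hat p(x)=\mu(x)\,p(C)/\mu(C)$ for $x$ in cell $C$.

**Definition 4.2 (Admissible distribution).** A distribution $\nu$ on $X$ is *admissible* if
$$|\rho_\nu(x,x')-\rho(x,x')|\le\varepsilon\big(\rho(x,x')+\Delta s(x)\big)\quad\text{for all }x,x'.$$

The admissible distributions form a convex set containing $p$. Any two of them satisfy
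$$\rho_{\nu'}(x,x')\lesssim\rho_\nu(x,x')+\Delta s(x).\tag{4}$$

The next lemma is the linear guarantee, proved in Section 5. The measure $\nu$ in it may depend on the sample.

**Lemma 7.** *With probability at least $1-1/n$, the output $\hat p$ is admissible, satisfies $\int s\,d\hat p\le2$, and has the following property for some $\delta=O(\varepsilon\log(1/\varepsilon))$.*

*Let $\nu$ be any admissible distribution, $c_1,\dots,c_k$ any centers over $\nu$, and $q$ any query masses. Put*
$$W(\alpha)=\min_{\pi\in\Pi(\alpha,q)}\sum_{x,i}\pi(x,i)c_i(x).$$
*Then $W(\alpha)\le(1+\delta)W(\beta)+\delta\Delta$ whenever $\{\alpha,\beta\}=\{p,\hat p\}$.*

We now pass to the quadratic objective.

**Lemma 8.** *Assume the conclusion of Lemma 7, and let $\{\alpha,\beta\}=\{p,\hat p\}$. Given a query and $\pi\in\Pi(\beta,q)$, one can compute in polynomial time a coupling $\sigma\in\Pi(\alpha,q)$ with*
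$$Q(\sigma)\le Q(\pi)+O\big(\varepsilon\log^2(1/\varepsilon)\big)\big(Q(\pi)+\Delta\big).$$
*Moreover, $\sigma$ is an average of $T=\lceil1/\varepsilon\rceil$ vertices of $\Pi(\alpha,q)$.*

*Proof.* We may take $\delta\ge\varepsilon$. Put $\tau_0=\pi$. For $t=0,\dots,T-1$, let $\sigma_t$ be a vertex of $\Pi(\alpha,q)$ minimizing $Q(\cdot,\tau_t)$, and set
$$\tau_{t+1}=\tau_t+(\sigma_t-\pi)/T.$$
The output is $\sigma=\tau_T=\frac1T\sum_t\sigma_t$.

The marginal $\nu$ of $\tau_t$ is a mixture of $p$ and $\hat p$, so it is admissible. Let $c_i$ be the centers defined by $\tau_t$ in (1), and put $U_t=Q(\pi,\tau_t)$. Lemma 7 gives
$$Q(\sigma_t,\tau_t)\le(1+\delta)U_t+\delta\Delta.\tag{5}$$
Since $\tau_t\ge(1-t/T)\pi$ entrywise, we also have
$$U_t\le\frac T{T-t}\,Q(\tau_t).\tag{6}$$

We need a rough bound on $Q(\sigma_t)$. The couplings $\pi$ and $\sigma_t$ have the same label marginal. So there is a random triple $(x,i,x')$ with $(x,i)\sim\pi$ and $(x',i)\sim\sigma_t$. Take an independent copy $(y,j,y')$ and write
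$$d(x',y')-B_{ij}=\big(d(x,y)-B_{ij}\big)+\big(d(x',y)-d(x,y)\big)+\big(d(x',y')-d(x',y)\big).$$
The three terms have $z$-th absolute moments $Q(\pi)$, $\mathbb E\rho_\beta(x,x')$ and $\mathbb E\rho_\alpha(x,x')$. By (4) and Fact 5, both row costs are $O(c_i(x)+c_i(x')+\Delta s(x))$. Taking expectations and using (5) yields
$$Q(\sigma_t)\lesssim Q(\pi)+U_t+\Delta.\tag{7}$$

The form $Q$ is symmetric and bilinear, and $Q(\sigma_t,\pi)\ge0$. Therefore
$$Q(\tau_{t+1})\le Q(\tau_t)+\frac2T\big(Q(\sigma_t,\tau_t)-U_t\big)+\frac{Q(\sigma_t)+Q(\pi)}{T^2}.$$
Put $V_t=Q(\tau_t)+Q(\pi)+\Delta$. By (5), (6), (7) and $1/T\le\delta$,
$$V_{t+1}\le\Big(1+\frac{O(\delta)}{T-t}\Big)V_t.$$
Thus $V_T\le(1+O(\delta\log T))V_0$, which is the claim. ∎

*Proof of Theorem 1.* Apply Lemma 8 to an optimal coupling in each direction, and use $\Delta\lesssim\mathrm{OPT}\le\mathrm{GW}(p,Y)$. This shows that Algorithm 1 returns an $O(\varepsilon\log^2(1/\varepsilon))$-coreset. After rescaling $\varepsilon$, one round gives an $\varepsilon$-coreset of size at most $A\log^2n$, where $A=O(S\log^{O(1)}(1/\varepsilon))$. We take the constant in $A$ to be large.

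To remove $\log n$, we iterate as in [7]. While the current support size $n_j$ exceeds $A^4$, run a round on that support with accuracy $\varepsilon/\log n_j$. Then
$$n_{j+1}\le A\log^{O(1)}n_j\le\sqrt{n_j}.$$
Since $\log n_j$ at least halves in each round, the accuracies sum to $O(\varepsilon)$.

If the remaining size exceeds $A$, run one more round with accuracy $\varepsilon$. The final size is $O(A\log^2A)=\tilde O(S)$, and the total failure probability is $O(1/A)$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

## 5 Proof of Lemma 7

We begin with the properties of the sample that do not involve a query.

**Lemma 9.** *With probability at least $1-1/(2n)$, the distribution $\hat p$ is admissible, $\hat p\in(1\pm\varepsilon/3)\mu$ pointwise, and $\hat p(C^\circ)\ge p(C)/4$ for every cell $C$.*

*Proof.* Consider $m$ independent copies of a variable in $[0,\kappa E]$ with mean at most $E$. By the Chernoff bound, their average is within $\varepsilon E/4$ of the mean, except with probability $2e^{-\Omega(m\varepsilon^2/\kappa)}$. We apply this with $y\sim P$ in two ways.

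- For a cell or core $A$, use $\mathbf 1_A(y)/s(y)$ and $E=p(A)$. Lemma 6(iii) and (iv) give $\kappa=O(\Gamma k)$.
- For a pair $x,x'$, use $|d(x,y)-d(x',y)|^z/s(y)$ and $E=\rho(x,x')+\Delta s(x)$. Lemma 6(ii) gives $\kappa=O(k)$.

The averages are $\mu(A)$ and $\rho_\mu(x,x')$, with means $p(A)$ and $\rho(x,x')$. Since $m\gtrsim\Gamma k\varepsilon^{-2}L$, all $O(n^2)$ estimates hold with the stated probability. The rescaling factors in Algorithm 1 then lie in $1\pm\varepsilon/3$, and the claims follow. ∎

Since $\int s\,d\mu=1$, this event also gives $\int s\,d\hat p\le2$.

### 5.1 Net Argument

Let $\gamma_0$ be a sufficiently small constant. We approximate centers from above by points on a small family of lines in $\mathbb R^X$.

**Lemma 10.** *For each $\gamma\in[\varepsilon,\gamma_0]$ there is a set $\mathcal N_\gamma\subset\mathbb R^X\times\mathbb R^X$, independent of the sample, with $\log|\mathcal N_\gamma|\lesssim\gamma^{-\bar z}L^2$ and the following property. For every center $c$ over any admissible $\nu$, there are $(u,v)\in\mathcal N_\gamma$ and $\theta\in\mathbb R$ such that, pointwise,*
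$$c\le u+\theta v\le c+O(\gamma)(c+\Delta s).$$

*Proof.* For $|w|\le1/\gamma$, let $\phi(w)$ be $|w-1|^z-|w|^z$ rounded toward zero to a multiple of $\gamma$. Put $\phi(w)=0$ for all other $w$.

The function $|w-1|^z-|w|^z$ is monotone and has absolute value $O((1+|w|)^{z-1})$. Hence $\phi$ is a step function with $O(\gamma^{-z})$ steps, and
$$|\phi(w)|\lesssim\gamma^{1-z},\qquad\phi(w)^2\lesssim\gamma^{2-\bar z}(1+|w|^z),\tag{8}$$
$$\big||w-1|^z-|w|^z-\phi(w)\big|\lesssim\gamma(1+|w|^z).\tag{9}$$

Call a vector an *atom* if it has the form
$$x\longmapsto\phi\Big(\frac{d(x,y)-d(a,y)}t\Big)$$
for some $a,y\in X$ and $t\ne0$. For fixed $a$ and $y$, each coordinate changes $O(\gamma^{-z})$ times as $1/t$ runs over the line. So there are $O(n^3\gamma^{-z})$ atoms.

Let $c$ be defined by the random pair $(y,b)$. Choose $a\in X$ minimizing $c$, and put
$$t=b-d(a,y),\qquad\zeta_x=d(x,y)-d(a,y),\qquad\theta=\mathbb E|t|^z=c(a).$$
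Then $c(x)=\mathbb E|\zeta_x-t|^z$ and $\mathbb E|\zeta_x|^z=\rho_\nu(x,a)\le2^zc(x)$.

Suppose $\theta>0$. Let $\mathbb E'$ denote expectation under the law reweighted by $|t|^z/\theta$. By (9),
$$\big|c(x)-\rho_\nu(x,a)-\theta\,\mathbb E'\phi(\zeta_x/t)\big|\lesssim\gamma c(x).$$
By (8), the variable $\phi(\zeta_x/t)$ is bounded by $O(\gamma^{1-z})$, and its second moment under this law is $O(\gamma^{2-\bar z}c(x)/\theta)$.

Let $h$ be the average of $N$ independent atoms drawn from this law. Since $c(x)/\theta\ge1$, Bernstein's inequality gives
$$\Pr\big[\,|h(x)-\mathbb E'\phi(\zeta_x/t)|>\gamma c(x)/\theta\,\big]\le2e^{-\Omega(N\gamma^{\bar z})}.$$
For $N=O(\gamma^{-\bar z}\log n)$, some outcome works for all $x$.

By admissibility, replacing $\rho_\nu(x,a)$ with $\rho(x,a)$ costs $O(\varepsilon)(c(x)+\Delta s(x))$. Thus, for a constant $C_0$,
$$|c-\rho(\cdot,a)-\theta h|\le C_0\gamma(c+\Delta s).$$
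If $\theta=0$, then $c=\rho_\nu(\cdot,a)$, and this holds for every $h$.

Take $\gamma_0\le1/(2C_0)$, and let $\mathcal N_\gamma$ consist of the pairs
$$u=\frac{\rho(\cdot,a)+C_0\gamma\Delta s}{1-C_0\gamma},\qquad v=\frac h{1-C_0\gamma},$$
where $a\in X$ and $h$ is an average of $N$ atoms. The logarithm of their number is $O(NL)$. ∎

We next turn these nets into classes of dual functions. Put $\gamma_j=2^{-j}\gamma_0$ for $0\le j\le J$, where $J$ is the largest index with $\gamma_J\ge2\varepsilon$. Let $K=\Theta(\varepsilon^{1-z})$, with a sufficiently large constant, and let $\mathrm{clip}$ denote truncation to $[-K,K]$. Write $C(x)$ for the cell of $x$.

Let $\mathcal G_j$ consist of the functions obtained by rounding
$$\mathrm{clip}\left(\frac{\min_i\big(u_i(x)+\theta_iv_i(x)-\lambda_{g(x),i}\big)-\kappa_{C(x)}}{\Delta s(x)}\right)\tag{10}$$
down to a multiple of $\gamma_j$. Here $(u_i,v_i)\in\mathcal N_{\gamma_j}$, and all $\theta_i$, $\lambda_{gi}$ and $\kappa_C$ are arbitrary reals.

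Once the pairs $(u_i,v_i)$ are fixed, the rounded function is determined by the signs of $O(nkK/\gamma_j)$ affine functions of at most $3\Gamma k$ real variables. Any $M$ affine functions of $D$ variables have at most $(O(M))^D$ sign patterns. Hence
$$\log|\mathcal G_j|\lesssim(k\gamma_j^{-\bar z}+\Gamma k)L^2.\tag{11}$$

Put $\mathcal G_{-1}=\{0\}$. Let $\mathcal H_j$ contain $G-G'$ and $|G-G'|$ for all $G\in\mathcal G_j$ and $G'\in\mathcal G_{j-1}$. We write $Ph$ for the expectation of $h$ under $P$, and likewise for $\hat P$.

**Lemma 11.** *With probability at least $1-1/(2n)$, for all $0\le j\le J$ and all $h\in\mathcal H_j$,*
$$|Ph-\hat Ph|\le\frac\varepsilon{\gamma_j}\min\{P|h|,\hat P|h|\}+\varepsilon.$$

*Proof.* Put $\xi=\varepsilon/\gamma_j\le1/2$ and $w=\pm\xi h/(3K)$. Since $|h|\le3K$, we have $|w|\le\xi$, and so
$$e^{w-w^2}\le1+w,\qquad e^w\le1+w+w^2.$$
Applying Markov's inequality to the corresponding products over the sample shows that each of
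$$\hat Pw-Pw\le\hat Pw^2+H/m,\qquad\hat Pw-Pw\le Pw^2+H/m$$
fails with probability at most $e^{-H}$. As $w^2\le\xi|w|$, with probability at least $1-4e^{-H}$ we get
$$|Ph-\hat Ph|\le\xi\min\{P|h|,\hat P|h|\}+\frac{3KH}{\xi m}.$$
Take $H$ to be a large multiple of the bound in (11), and apply a union bound. The last term is
$$O\Big(\varepsilon^{-z}\big(k\varepsilon^{1-\bar z}+\Gamma k\big)L^2/m\Big)=O(\varepsilon SL^2/m),$$
which is at most $\varepsilon$ by the choice of $m$. ∎

### 5.2 Comparing $W(p)$ and $W(\hat p)$

Condition on the events of Lemmas 9 and 11. Fix $\nu,c_1,\dots,c_k,q,\alpha,\beta$ as in Lemma 7, and put $E=W(\alpha)+\Delta$. Recall that $p$ and $\hat p$ give each cell the same mass.

**The dual solution.** By linear programming duality, there are numbers $\lambda_{gi}$ such that
$$W(\alpha)=\langle\lambda,q\rangle+\int f\,d\alpha,\qquad f(x)=\min_i\big(c_i(x)-\lambda_{g(x),i}\big).$$
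Let $c^*(x)$ be the least $c_i(x)$ among the labels attaining this minimum. Complementary slackness gives $\int c^*d\alpha\le W(\alpha)$.

Let $x_C$ minimize $c^*$ on the core $C^\circ$. Put $\kappa_C=f(x_C)$ and
$$\omega(x)=1+\frac{c^*(x)+c^*(x_C)}{\Delta s(x)}\qquad(x\in C).$$
Since $\alpha(C^\circ)\ge\alpha(C)/4$, we have
$$\int\Delta s\,\omega\,d\alpha\lesssim E.\tag{12}$$

For $x\in C$, Lemma 6(iv) and (4) give $\rho_\nu(x,x_C)\lesssim\Delta s(x)$. The points $x$ and $x_C$ lie in the same group. Fact 5 with $\gamma=\varepsilon$ therefore yields, by the choice of $K$,
$$\kappa_C-K\Delta s(x)\le(1+\varepsilon)c_i(x)-\lambda_{g(x),i}\quad\text{for all }i,\tag{13}$$
$$f(x)\le\kappa_C+K\Delta s(x)+\varepsilon c^*(x_C).\tag{14}$$
With $\gamma=1$, it yields $|f(x)-\kappa_C|\lesssim\Delta s(x)\omega(x)$.

**Chaining.** Put $G(x)=\mathrm{clip}\big((f(x)-\kappa_{C(x)})/(\Delta s(x))\big)$, so that $|G|\lesssim\omega$. Apply Lemma 10 to each $c_i$ with $\gamma=\gamma_j$, and let $f_j$ be the resulting minimum in (10). Using the label that defines $c^*(x)$, we find
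$$f\le f_j\le f+O(\gamma_j)(c^*+\Delta s).$$
The corresponding $G_j\in\mathcal G_j$ thus satisfies $|G_j-G|\lesssim\gamma_j\omega$. With $G_{-1}=0$, the increments $h_j=G_j-G_{j-1}$ satisfy $|h_j|\lesssim\gamma_j\omega$.

By (12), we have $\Delta\min\{P\omega,\hat P\omega\}\lesssim E$. Lemma 11, applied to $h_j$ and to $|h_j|$, gives
$$\Delta|Ph_j-\hat Ph_j|\lesssim\varepsilon E,\qquad\Delta\hat P|h_j|\lesssim\gamma_jE.$$
Define $\psi(x)=\kappa_{C(x)}+\Delta s(x)G_J(x)$. The constants $\kappa_C$ contribute equally under $p$ and $\hat p$. Summing over $j$ gives
$$\Big|\int\psi\,dp-\int\psi\,d\hat p\Big|\le\Delta|PG_J-\hat PG_J|+\varepsilon\Delta\hat P|G_J|\lesssim\varepsilon\log(1/\varepsilon)\,E.\tag{15}$$

**Conclusion.** By (14) and $|G_J-G|\lesssim\varepsilon\omega$, we have $f\le\psi+O(\varepsilon)\Delta s\,\omega$. With (12), this gives
$$W(\alpha)\le\langle\lambda,q\rangle+\int\psi\,d\alpha+O(\varepsilon)E.\tag{16}$$
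In the other direction, Lemma 10 and (13) give, for every $x$ and $i$,
$$\psi(x)\le\max\{f_J(x),\ \kappa_{C(x)}-K\Delta s(x)\}\le(1+O(\varepsilon))c_i(x)-\lambda_{g(x),i}+O(\varepsilon)\Delta s(x).$$
Integrating against an optimal coupling for $\beta$, we obtain
$$\langle\lambda,q\rangle+\int\psi\,d\beta\le(1+O(\varepsilon))W(\beta)+O(\varepsilon)\Delta.\tag{17}$$
Together, (15), (16) and (17) give
$$W(\alpha)\le(1+O(\varepsilon))W(\beta)+O(\varepsilon\log(1/\varepsilon))\big(W(\alpha)+\Delta\big).$$
Rearranging proves Lemma 7. ∎

## 6 Proof of Theorem 2

In this section, $\|\cdot\|$ is the $\ell_z$ norm and $e_j$ is a standard basis vector. Put $R=\lfloor c_0/\varepsilon\rfloor\ge2$ for a small constant $c_0$. We first construct vectors whose subsets can all be detected by distances.

**Lemma 12.** *There are $t=\Theta(R^{\bar z})$ vectors $u_1,\dots,u_t$ in dimension $O(t^2)$ and a number $0\le v\lesssim R^z$ with the following property. For each $A\subseteq[t]$, some vector $w_A$ satisfies*
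$$v\le\|u_l-w_A\|^z\le v+R^{z-1}/100\quad(l\in A),\qquad\|u_l-w_A\|^z\ge v+R^{z-1}\quad(l\notin A).$$

*Proof.* Put $\sigma_l=1$ for $l\in A$ and $\sigma_l=-1$ otherwise. If $z\ge2$, take $t=\lceil R^z\rceil$, $u_l=Re_l$, $w_A=\sigma$ and $v=(R-1)^z+t-1$.

If $z<2$, take $t=2R^2+1$. For a uniform $\xi\in\{\pm1\}^t$, the signs $\xi_l$ and $\mathrm{sign}\langle\sigma,\xi\rangle$ differ with probability $(1-\sigma_l\gamma)/2$, where
$$\gamma=2^{1-t}\binom{t-1}{(t-1)/2}=\Theta(1/R).$$
By Hoeffding's inequality, some list of $O(t^2)$ vectors $\xi$ reproduces all $t2^t$ of these probabilities within $\gamma/400$.

Index the coordinates by this list. Let $u_l$ have entries $a\xi_l$, and let $w_A$ have entries $a\,\mathrm{sign}\langle\sigma,\xi\rangle$. Choose $a$ so that $\|u_l-w_A\|^z$ equals $Z=2R^{z-1}/\gamma$ times the fraction of disagreements. Then $v=Z((1-\gamma)/2-\gamma/400)$ works. ∎

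**The vectors.** Put
$$N=t\lceil R^z\rceil,\qquad F=\lfloor k/(4N)\rfloor,\qquad H=F\lceil R^z\rceil,\qquad v^*=v+(R-1)^z.$$
Choose $M$ with $M^z\ge v^*+R^{z-1}$. Let $V$ be the indexed family of vectors
$$x_{b,l,j}=(bM,\ u_l,\ e_j),\qquad b\in[H],\ l\in[t],\ j\in[N].$$
We call $b$ the *block* of the vector. The dimension is $D=O(R^{2\bar z})$. Since $k\ge\varepsilon^{-2\bar z}$ and $c_0$ is small, we have $N\le k/4$ and $D\le k/2$. Moreover,
$$|V|=FN^2=\Omega(k\varepsilon^{-z-\bar z}).$$

Queries will use *near labels* $(bM,u_l,0)$ and *far labels* $(bM,w_A,Re_j)$. Let $U$ bound the absolute values of all coordinates of all these vectors.

**The metric space.** Let $\eta>0$ be very small. In expressions $O_*(\cdot)$, the constant may depend on $k$, $\varepsilon$ and $z$, but not on $\eta$ or on the coreset.

There are $D+1$ *types*, namely $1,\dots,D$ and $*$. Give each unordered pair of distinct types $a,a'$ its own integer multiple $\chi(a,a')$ of $1/\eta$ in the interval $[2(D+1)^2/\eta,\ 3(D+1)^2/\eta]$. Put $\chi(a,a)=0$.

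The space $X$ consists of one *landmark* of each type $a\in[D]$, together with the vectors of $V$, which have type $*$. Its distances are
$$d(a,a')=\chi(a,a'),\qquad d(x,a)=\chi(*,a)+x_a,\qquad d(x,x')=2U\quad(x\ne x'\in V).$$
For small $\eta$, this is a metric. Each landmark has mass $(1-\eta)/D$, and the remaining mass $\eta$ is uniform on $V$.

**The query.** Suppose $\hat p$ is an $\varepsilon$-coreset of size at most $|V|/4$. At least half of the blocks have at most half of their vectors in $\mathrm{supp}(\hat p)$. Select the $F$ such blocks of least $\hat p$-mass, and put $\varphi=F/H=\Theta(R^{-z})$.

The selected blocks have $\hat p$-mass at most $2\varphi\,\hat p(V)$. Call their vectors outside $\mathrm{supp}(\hat p)$ *missing*. The missing vectors have $p$-mass at least $\varphi\eta/2$.

The query has the following labels:

- the $D$ landmarks;
- the near labels $(bM,u_l,0)$, for every unselected block $b$ and every $l$;
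- the far labels $(bM,w_{A(b,j)},Re_j)$, for every selected block $b$ and every $j$, where $A(b,j)=\{l:\hat p(x_{b,l,j})>0\}$.

There are at most $D+2FN\le k$ labels. Define the metric $B$ on them by the same formulas as $d$.

Send each landmark to itself. Send $x_{b,l,j}$ to the near label indexed by $(b,l)$ if $b$ is unselected, and to the far label indexed by $(b,j)$ otherwise. Let $q$ be the image of $\hat p$ under this map, and let $\hat c$ be the cost of the resulting coupling.

Let $\pi$ be an optimal coupling for $p$, with cost $c$. The coreset guarantee gives $\hat c\ge(1-\varepsilon)c$, and hence
$$c-\hat c\le2\varepsilon\hat c.\tag{18}$$

**Types are almost preserved.** Let $\mu$ be the $\pi$-mass of the pairs $(x,i)$ whose types differ. For such a pair, choose a landmark $y$ of a third type. Every distance is within $2U$ of the value of $\chi$ on the corresponding types, and these values identify pairs of distinct types. So $|d(x,y)-B_{ij}|\ge1/(2\eta)$ for every label $j$. Consequently,
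$$\frac\mu{2D(2\eta)^z}\le c\le2\hat c\le4(2U)^z\hat p(V)\le4(2U)^z(\eta+\mu).$$
For small $\eta$, it follows that $\mu=O_*(\eta^2)$. Thus $\hat p(V)=\eta+O_*(\eta^2)$. For each landmark $a$, both $\hat p(a)$ and $\pi(a,a)$ equal $1/D+O_*(\eta)$.

**The cost gap.** Put $v_i=1$ for a near label and $v_i=v^*$ for a far label. By Lemma 12, the choice of $M$, and $R^z-(R-1)^z\ge R^{z-1}$, the following hold.

- Every $x\in V$ and every vector label $i$ satisfy $\|x-i\|^z\ge v_i$.
- If $x$ is missing, then $\|x-i\|^z\ge v_i+R^{z-1}$ for every vector label $i$.
- A coreset vector pays exactly $v_i$ for its assigned label if that label is near, and at most $v_i+R^{z-1}/100$ if it is far.

Put $b_0=\sum_iq_iv_i$, summed over the vector labels. Then $b_0\le(1+2\varphi v^*)\hat p(V)\lesssim\eta$.

Counting only the pairs formed by a vector and a landmark, both with labels of the correct type, we get
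$$c\ge\frac2D\Big(b_0+\frac{\varphi\eta R^{z-1}}2\Big)-O_*(\eta^2).$$
In $\hat c$, pairs of landmarks cost nothing, and pairs of vectors cost $O_*(\eta^2)$ in total. Hence
$$\hat c\le\frac2D\Big(b_0+\frac{\varphi\eta R^{z-1}}{50}\Big)+O_*(\eta^2).$$
For small enough $\eta$, these bounds give $c-\hat c\gtrsim\eta/(DR)$ and $\hat c\lesssim\eta/D$. This contradicts (18) when $c_0$ is sufficiently small. ∎

## A Missing Proofs in Section 1.2

*Proof of Corollary 3.* Construct a coreset $\hat p$ of size $m=\tilde O(S)$, keeping the intermediate distributions. Apply Lemma 8 to the rounds in reverse order. This transfers any coupling of $\hat p$ to a coupling of $p$ for the same query, in polynomial time. The cost grows by a factor $1+O(\varepsilon)$, because in each round $\Delta$ is at most a constant times the optimal cost. So it suffices to solve both problems on $\hat p$.

(a) The proof of Lemma 8 also applies with $\alpha=\beta=\hat p$ and $\Delta=0$, since (4) and (5) are then trivial. Hence some average of $T=\tilde O(1/\varepsilon)$ vertices of $\Pi(\hat p,q)$ is $(1+\varepsilon)$-optimal.

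A vertex is determined by its support, which has at most $m+\Gamma k$ elements [8]. There are therefore at most $(mk+1)^{m+\Gamma k}$ vertices. Enumerating all $T$-tuples of them takes time $2^{\tilde O(S/\varepsilon)}$.

(b) Given a coupling, label each point independently according to its conditional distribution. Pairs of distinct points keep their expected cost, and each pair $(x,x)$ now costs zero. Thus, when the label masses are free, it suffices to consider partitions.

Enumerate the $k^m$ labelings of the coreset. For each, minimize the cost over pseudometrics $B$. This is a linear program for $z=1$ and a convex quadratic program for $z=2$, both solvable in polynomial time [5, 8].

Transfer the best solution to $p$, and round it to a partition by conditional expectations. Give each label the mass of its part, and merge labels at distance zero. Rescaling $\varepsilon$ finishes both parts. ∎

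*Proof of Proposition 4.* After the first round, at most $S\cdot\mathrm{polylog}(n/\varepsilon)$ points remain, and we may read all distances among them. In the first round, only Lemma 6 reads distances. We implement it by sampling. All estimates below hold with high probability after including a factor $O(\log(n\Phi))$ in the sample sizes.

To estimate $w_x$ for a given $\Lambda$, try $w=1,1/2,1/4,\dots$. For each $w$, sample $O(w^{-1}\log(n\Phi))$ uniform points. Stop when at least a $3w/4$ fraction of them lie within distance $r(w)$ of $x$.

By the Chernoff bound, the test succeeds if the ball has mass at least $w$, and fails if its mass is below $w/2$. So $\tilde w_x=w/2$ lies in $[w_x/4,w_x]$. As $p$ is uniform, estimating all $w_x$ reads $O(nk\,I(\Lambda)\log(n\Phi))$ distances.

One row of distances determines the diameter within a factor $2$, and hence gives a starting value for $\Lambda$. Halve $\Lambda$ until $\sum_xp(x)/(k\tilde w_x)\ge24$. This takes $O(\log(n\Phi))$ steps, and $I(\Lambda)=O(1)$ throughout. At the end, $I(\Lambda)\ge6$, so $\Lambda\le\mathrm{OPT}$ by (2).

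Next draw $O(k\log(n\Phi))$ columns with probabilities proportional to $p(y)/\tilde w_y$, and read them entirely. Let $\mu_0$ be the resulting importance-weighted measure. By (3) and the Chernoff bound used in Lemma 9,
$$|\rho_{\mu_0}(x,x')-\rho(x,x')|\le\frac12\Big(\rho(x,x')+\frac\Lambda{k\tilde w_x}\Big)\quad\text{for all }x,x'.$$
Cluster the rows using $\rho_{\mu_0}$, and put $e_x=2\rho_{\mu_0}(x,a_x)+\Lambda/(k\tilde w_x)$. Then $e_x\ge\rho(x,a_x)$ and $\sum_xp(x)e_x\lesssim\mathrm{OPT}$. The last step of the proof of Lemma 6 now applies with these $e_x$ and with $\tilde w_x$ in place of $w_x$, changing only the constants. ∎
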